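\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{\sc Optimal allocation in combat models\\ by a tour of the battlefields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Slav\'{\i}k
and \v{S}v\'{\i}gler on maximizing convex enemy losses with $R$ units on
$n$ battlefields: some optimum has at most one partially saturated
battlefield, the problem is NP-hard for each fixed normalized family of
strictly convex loss functions, and integer instances can be solved
in $O(n^2R)$ operations and $O(R)$ auxiliary space. The principal
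simplification concerns the algorithm. Place the battlefields on a circle,
and let the army go around once, leaving at each stop either nothing or
as many units as it can. Some such tour is optimal. A single two-term
recurrence therefore solves the problem, with no separate treatment of the
partially saturated battlefield.
\end{abstract}

\section{Introduction}

How many options must a commander consider at each battlefield in order to
inflict the largest possible losses? If the loss functions are convex, two
are enough: pass the battlefield by, or commit as many units as it can
absorb. The battlefields may be visited in any fixed circular order,
provided that the commander chooses where to begin.

We use this observation to reprove the main result of Slav\'{\i}k and
\v{S}v\'{\i}gler~\cite{SS}, their solution of the enemy loss maximization
problem. It consists of a description of optimal allocations, an
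NP-hardness theorem, and an exact algorithm
\cite[Theorems 3.1, 3.3, and~3.4]{SS}. All three parts are proved below in
full, including the recovery of an optimal allocation within the original
space bound. The only result quoted in the proofs is the NP-completeness
of the Partition Problem.

The three parts do not gain equally. The algorithm has the longest proof
in~\cite{SS}, and here the construction itself changes: one recurrence
replaces both the knapsack tables and the subsequent optimization over
the remaining units. For the structure theorem, one choice of an
extremal optimum replaces the study of the vertices of two polytopes.
The hardness proof in~\cite{SS} was already short. We condense it to one
identity, but its idea is unchanged.

Section~\ref{sec:setting} states the problem and defines tours.
Section~\ref{sec:proofs} proves the three theorems and compares the
algorithm with the original one.

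Before turning to the proofs, we review the related literature.
In optimization, the problem is known as the continuous knapsack problem
with separable convex utilities. Levi, Perakis, and Romero~\cite{LPR}
prove its NP-hardness using quadratic utilities, in the tradition of
Sahni's reduction for quadratic programming~\cite{Sahni}. The extension
to a family of functions fixed in advance is due to~\cite{SS}. Burke,
Geunes, Romeijn, and Vakharia~\cite{BGRV} study the counterpart with
concave costs. That at most one item need be used partially is well known,
as is the exchange between two items by which we prove it.

The closest exact algorithms are those of~\cite{SS} and of Goldberg, Poss,
and Marmor~\cite[Section~4.2]{GPM}. Both set aside a candidate for the
partially used item, solve a binary knapsack problem on the other items,
and then optimize the amount given to the candidate. For convex utilities
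with two linear pieces, the first of them flat, it is shown in~\cite{GPM}
that sorting by slope puts the candidate after all fully used items.
Our rotation of the circle serves the same purpose for arbitrary convex
functions. Bai and Cardonha~\cite{BC} use the same two stages for a problem
with concave utilities, and their second stage gives the candidate as much
of the remaining capacity as it can hold. According to~\cite{GPM}, a running
time of $O(n^{3/2}R)$ for general convex utilities was obtained by
Malaguti, Monaci, Paronuzzi, and Pferschy~\cite{MMPP}; our concern is the
simplicity of the proof rather than speed.

The tools used here are classical. Filling an item as far as possible
is the step of Dantzig's greedy rule~\cite{Dantzig}, and our recurrence is
an instance of Bellman's principle~\cite{Bellman}. As in~\cite{SS}, we save
space by recomputing arrays. Our contribution is to combine these tools
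along a circle, so that all battlefields obey the same rule.

\section{Allocation through tours}
\label{sec:setting}

\subsection{Setting and loss functions}

An army of $R>0$ divisible units is to be distributed over $n$
battlefields. Battlefield $i$ has a \emph{saturation threshold} $R_i^*>0$
and an enemy loss function $k_i\colon[0,R_i^*]\to\mathbb R$. As in
\cite[Section~3]{SS}, each $k_i$ is assumed to be continuous, convex, and
nondecreasing, and to vanish at zero. Writing
$K(x)=\sum_{i=1}^n k_i(x_i)$, we consider the problem
\begin{equation}\label{eq:problem}
    \max\left\{
        K(x):\ 0\le x_i\le R_i^*,\quad \sum_{i=1}^n x_i\le R
    \right\}. \tag{$O_1$}
\end{equation}
Battlefield $i$ is \emph{empty} if $x_i=0$, \emph{saturated} if
$x_i=R_i^*$, and \emph{partially saturated} otherwise.

\subsection{Tours}

Place the battlefields on a circle, so that battlefield $i+n$ is
battlefield $i$. In a \emph{tour starting at $j$}, the army sets out with
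$R$ units and visits the battlefields $j,j+1,\dots,j+n-1$ in turn. When it
reaches battlefield $i$ with $m$ units, it either \emph{skips} the
battlefield, leaving no units there, or \emph{fills} it, leaving
$\min\{m,R_i^*\}$ units. Every tour produces a feasible allocation.

\begin{example}
The starting point matters. Let
\[
    n=2,\qquad R=3,\qquad R_1^*=R_2^*=2,\qquad
    k_1(x)=x,\qquad k_2(x)=x^2/2.
\]
The best tour starting at battlefield~1 produces the allocation $(2,1)$,
with value $5/2$. Starting at battlefield~2 and filling both battlefields
produces the optimal allocation $(1,2)$, with value~$3$.
\end{example}

\section{Enemy loss maximization: structure, hardness, and a two-term
recurrence}
\label{sec:proofs}

\subsection{Optimal allocations and optimal tours}

We begin with \cite[Theorem~3.1]{SS}, together with the observation made
after it that both conclusions can be achieved at once.

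\begin{theorem}\label{thm:structure}
Some optimal solution $x$ of~\eqref{eq:problem} has both of the following
properties:
\begin{enumerate}
    \item[\rm(a)] $\sum_i x_i=\min\{R,\sum_i R_i^*\}$;
    \item[\rm(b)] at most one battlefield is partially saturated.
\end{enumerate}
All optimal solutions satisfy {\rm(a)} if the loss functions are strictly
increasing, and all satisfy {\rm(b)} if the loss functions are strictly
convex.
\end{theorem}

\begin{proof}
Let $x$ be optimal, let $e_1,\dots,e_n$ be the standard basis vectors,
and let $\varepsilon>0$ be small.
If (a) fails, then $y=x+\varepsilon e_p$ is feasible for some $p$, and
$K(y)\ge K(x)$ by monotonicity.
If (b) fails, take partially saturated battlefields $p<q$. Then
$y=x+\varepsilon(e_p-e_q)$ and $z=x-\varepsilon(e_p-e_q)$ are feasible, and
$K(y)\ge 2K(x)-K(z)\ge K(x)$ by convexity and optimality.

In either case, $y$ is optimal and lexicographically larger than $x$.
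The optimal solutions form a nonempty compact set, so there is a
lexicographically largest one, and it satisfies (a) and (b). Under the
respective strictness assumption, each case gives $K(y)>K(x)$, and so
cannot occur for any optimal~$x$.
\end{proof}

\begin{corollary}\label{cor:tour}
Some tour produces an optimal solution of~\eqref{eq:problem}.
\end{corollary}

\begin{proof}
By (b), there are an optimal $x$ and an index $p$ such that
$x_i\in\{0,R_i^*\}$ for all $i\ne p$. Take the tour that ends at $p$ and
fills exactly the battlefields with $x_i>0$. Since $\sum_i x_i\le R$, it
leaves $x_i$ units at each $i\ne p$ and at least $x_p$ units at $p$.
Its value is therefore at least $K(x)$.
\end{proof}

\subsection{NP-hardness}

The next statement is \cite[Theorem~3.3]{SS}. We reduce from the Partition
Problem, which asks whether given positive integers $b_1,\dots,b_n$ satisfy
$2\sum_{i\in I}b_i=\sum_{i=1}^n b_i$ for some $I\subseteq\{1,\dots,n\}$.
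This problem is NP-complete \cite[Problem~SP12]{GJ}.

\begin{theorem}\label{thm:hardness}
For each positive integer $s$, fix a continuous, strictly convex, strictly
increasing function $\ell_s\colon[0,s]\to\mathbb R$ with $\ell_s(0)=0$ and
$\ell_s(s)=s$. Given positive integers $R,R_1^*,\dots,R_n^*$ with
$R<\sum_i R_i^*$, it is NP-hard to determine the optimal value
of~\eqref{eq:problem} with $k_i=\ell_{R_i^*}$.
\end{theorem}

\begin{proof}
Put $R_i^*=2b_i$ and $R=\sum_i b_i<\sum_i R_i^*$. For feasible $x$,
\[
    R-K(x)=\Bigl(R-\sum_{i=1}^n x_i\Bigr)
           +\sum_{i=1}^n\bigl(x_i-\ell_{2b_i}(x_i)\bigr).
\]
Strict convexity gives $\ell_s(t)<t$ for $0<t<s$. Hence all terms on the
right are nonnegative, and they all vanish exactly when $\sum_i x_i=R$ and
$x_i\in\{0,2b_i\}$ for every $i$. The optimal value thus equals $R$ if and
only if the Partition instance is solvable.
\end{proof}

In particular, the theorem covers the normalized Lanchester loss functions
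$\ell_s(x)=s-\sqrt{s^2-x^2}$ and the other normalized families
in \cite[Section~5]{SS}.

\subsection{An exact algorithm}

By Corollary~\ref{cor:tour}, solving~\eqref{eq:problem} amounts to finding
the best tour. This gives \cite[Theorem~3.4]{SS}, without its assumption
$R<\sum_i R_i^*$. The cost model is the same as there: an addition, a
comparison, or an evaluation of a loss function is one operation, and
auxiliary space excludes the input and output.

\begin{theorem}\label{thm:algorithm}
If $R,R_1^*,\dots,R_n^*$ are positive integers, then the optimal value
of~\eqref{eq:problem} and an allocation attaining it can be computed in
$O(n^2R)$ operations and $O(R)$ auxiliary space.
\end{theorem}

\begin{proof}
Fix a starting point $j$. For $j\le i<j+n$ and $m\in\{0,\dots,R\}$, let
$f_i(m)$ be the largest loss that an army reaching battlefield $i$ with
$m$ units can inflict in the rest of the tour. Since it either skips or
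fills that battlefield,
\begin{equation}\label{eq:recurrence}
    f_i(m)=\max_{t\in\{0,\,\min\{m,R_i^*\}\}}
           \bigl(k_i(t)+f_{i+1}(m-t)\bigr),
    \qquad f_{j+n}\equiv0.
\end{equation}
Any one of the arrays $f_i$ is thus obtained by a backward pass that takes
$O(nR)$ operations and stores two arrays of length $R+1$ at a time.

Make one pass for each $j\in\{1,\dots,n\}$, and keep a starting point with
the largest $f_j(R)$. By Corollary~\ref{cor:tour}, this number is the
optimal value. Now carry out the tour from that point: on reaching
battlefield $i$ with $m$ units, obtain $f_{i+1}$ by a new pass, and leave
a number $t$ of units attaining the maximum in~\eqref{eq:recurrence}.
The losses $k_i(t)=f_i(m)-f_{i+1}(m-t)$ telescope to $f_j(R)$, so the
allocation is optimal. Altogether there are $2n$ passes, all using the same
two arrays.
\end{proof}

Several steps of the proof in~\cite{SS} have no counterpart here. That
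proof uses tables of subsets with an exactly prescribed total size, with
one battlefield excluded and the value $-\infty$ for unattainable sizes.
It adds a table for the case in which no battlefield is partially
saturated, and then performs a second, constrained maximization over the
units left for the excluded battlefield. Its correctness requires an
optimum satisfying (a) and (b) together, and the excluded battlefield is
again a special case when the allocation is recovered. The proof above
uses only (b). The $n$ candidates for the excluded battlefield survive as
the $n$ starting points, but partial saturation needs no step of its own:
it occurs when the army runs out of units.

\begin{remark}
If more space is allowed, the same recurrence gives the optimal value
faster, by the standard device of halving the set of items. Let $V_A(m)$
be the optimal value for $m$ units on a set $A$ of battlefields. Let $T_i$
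be the map $f_{i+1}\mapsto f_i$ in~\eqref{eq:recurrence}, and let $T_A$ be
the composition of the maps $T_i$, $i\in A$, in any order. For disjoint
nonempty sets $A$ and $B$,
\[
    V_{\{i\}}=T_i0,\qquad
    V_{A\cup B}=\max\{T_AV_B,\ T_BV_A\}.
\]
Indeed, both terms in the maximum are values of feasible allocations.
By (b), some optimum has no partially saturated battlefield in one of the
two sets, say $A$. Skipping and filling reproduce it on $A$ and leave
enough units for its part on $B$, so the first term attains its value.
Splitting into nearly equal halves costs $O(nR)$ operations and $O(R)$
space per level of recursion. For $n\ge2$, the optimal values for all army
sizes $0,\dots,R$ are therefore found in $O(nR\log n)$ operations and
$O(R\log n)$ auxiliary space.
\end{remark}

\end{document}
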